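# Pareto Policy Improvement in Bounded-Parameter Markov Decision Processes Is Exponential under Every Switching Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration solves a Markov decision process (MDP) by repeatedly switching to better actions. If the parameters are known only up to intervals, a policy has a worst, an average and a best case value, and the natural analogue switches only when none of them drops. This loop is the inner step of the heuristic of Scheftelowitsch, Buchholz, Hashemi and Hermanns for the Pareto frontier.

We ask how long the loop runs. With one objective and $n$ states, $n$ well-chosen switches always suffice, and for a fixed discount factor the usual rules are strongly polynomial.

Both facts fail with two objectives. For every fixed rational discount factor, there are models in which one policy is optimal in all cases, but every sequence of improvements from a given policy needs $2^{n/10}$ steps to reach it. Deciding whether it is reached at all is PSPACE-complete. Under constant random noise in the rewards, the number of steps from the worst initial policy is $2^{\Theta(\sqrt n)}$ for every switching rule.

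## 1 Introduction

The parameters of an MDP are usually estimated, and bounded-parameter MDPs [11] record the resulting uncertainty as intervals. Scheftelowitsch et al. [19] propose to judge a policy by its worst, average and best case values together. Their heuristic for the Pareto optimal policies relies on an operator *popt*, which changes the action in each state where this helps in some case and hurts in none. The operator is repeated until the policy is stable. They describe the result as a locally optimal member of the Pareto frontier, and their measured running times fit a polynomial.

There are good reasons to expect this loop to be fast. Each step is an ordinary policy improvement for each objective, and discounting makes ordinary policy iteration converge geometrically. Moreover, the path lemma of [19] connects any policy to any Pareto optimal one by at most $n$ switches, none of which leads to a policy dominated by its predecessor. Can such a path be kept short if every step has to be an *improvement*? We show that it cannot, even when all objectives have the same optimal policy.

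**Related work.** Policy improvement with vector rewards goes back at least to Furukawa [10]. Statewise improvement constraints for several rewards are also used in safe reinforcement learning [17]. We know of no earlier analysis of the number of such steps.

For one objective and a fixed discount factor, the rules of Howard and Dantzig are strongly polynomial [21]. The result for Howard's rule extends to stochastic games [12] and to $L_\infty$ robust MDPs [2]. Exponential lower bounds [8, 13, 14] and PSPACE-completeness results [1, 9] concern particular rules, and the recent bounds of [6] concern classes of rules. With one objective such a restriction is unavoidable, because a short improving path always exists. Christ and Yannakakis [5] prove a smoothed lower bound of $2^{\Omega(n^{1/3})}$ for Howard's rule under the total and average reward criteria. They perturb the nonzero rewards and probabilities by inverse polynomial amounts, so their model and ours are incomparable.

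On general simple polytopes, shortest monotone paths are NP-hard to find [3], and there are polytopes on which all coherent monotone paths are exponentially long [4]. Lower bounds for all rules are familiar from PLS-complete problems [18], where finding any local optimum is believed to be hard. In our instances, one linear program finds the global optimum of all objectives.

Our construction borrows handshakes and dual-rail codes from asynchronous circuit design [20]. The smoothed upper bound uses a union bound of the kind that is standard in local search [7]. The smoothed lower bound is similar in spirit to that of Michel and Scott for Max-Cut [15].

**Our Contribution.** First, we show that Pareto improvement needs exponentially many steps and that predicting its outcome is PSPACE-complete (Theorem 4). This holds for every switching rule and every fixed rational discount factor, with two actions and a frontier consisting of one policy. The instances have exact transition probabilities, so the result also applies to ordinary MDPs with two rewards.

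Second, we transfer the lower bound to uncertain transition probabilities, to the full heuristic of [19], and to edge paths on cubes (Corollaries 5–7).

Finally, we determine the smoothed complexity under reward noise, up to the constant in the exponent (Theorem 8). All proofs are in the appendix.

## 2 Mathematical Preliminaries

Vectors are compared componentwise, and $u>_P v$ means $u\ge v$ and $u\neq v$. We write $\|\cdot\|$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. The discount factor $\gamma\in(0,1)$ is rational.

**Definition 1 (Stochastic bounded-parameter MDP [19]).** An *SBMDP* has $n$ states and $m$ actions. Each state-action pair $(s,a)$ has a reward interval $[r^a_{\downarrow s},r^a_{\uparrow s}]$ and a set $\mathcal P^a_s$ of successor distributions given by componentwise bounds. A probability measure on these parameters determines their means $\bar r^a_s$ and $\bar p^a_s$.

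Put

$$Q_\downarrow(s,a,v)=r^a_{\downarrow s}+\gamma\min_{p\in\mathcal P_s^a}pv,\qquad \bar Q(s,a,v)=\bar r^a_s+\gamma\bar p^a_sv,\qquad Q_\uparrow(s,a,v)=r^a_{\uparrow s}+\gamma\max_{p\in\mathcal P_s^a}pv .$$

All policies are *pure*, that is, maps from states to actions. The worst case value vector $v^\pi_\downarrow$ is the solution of $v_s=Q_\downarrow(s,\pi(s),v)$. The vectors $\bar v^\pi$ and $v^\pi_\uparrow$ are defined likewise, and $v^\pi$ denotes the triple. The *Pareto frontier* consists of the policies $\pi$ for which no $\pi'$ has $v^{\pi'}>_Pv^\pi$.

The *gradient* $\nabla(\pi,s,a)$ has the component $\nabla_\downarrow=Q_\downarrow(s,a,v^\pi_\downarrow)-v^\pi_{\downarrow s}$ and analogous components $\bar\nabla$ and $\nabla_\uparrow$.

**Definition 2 (Improvement path).** A switch $(s,a)$ is *improving* for $\pi$ if $\nabla(\pi,s,a)>_P0$. A *step* applies a nonempty set of improving switches, at most one per state. An *improvement path* is a sequence of steps. It is *maximal* if its last policy has no improving switch.

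A switching rule is any way of choosing the steps, possibly using randomness, memory or unlimited computation. The operator *popt* is one such rule.

Policy evaluation is a monotone contraction, which gives the following standard fact [11, 16] in each of the three cases.

> **(F)** If all switches that turn $\pi$ into $\pi'$ have a nonnegative gradient component, then the corresponding value rises at each state by at least the gradient component at that state. If all are nonpositive, it falls by at least the absolute value.

Hence an improvement path never repeats a policy. Also, if all switches of a policy have negative gradients in all components, then this policy is the whole frontier.

A *reward-interval model* is an SBMDP with actions $0$ and $1$, exact transition probabilities, and rewards distributed uniformly on subintervals of $[0,1]$. Here $\bar\nabla=(\nabla_\downarrow+\nabla_\uparrow)/2$, so only the two objectives $\sigma\in\{\downarrow,\uparrow\}$ matter.

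## 3 Computation by Improving Switches

We first replace the MDP by the linear system that governs its gradients.

**Definition 3 (Switching system).** A *switching system* consists of a finite set $V$ of nodes, a matrix $C\in\mathbb Q^{V\times V}$ with $\|C\|\le\gamma/8$, and *offsets* $b_\downarrow,b_\uparrow\in\mathbb Q^V$ of norm at most $1$. For a *configuration* $x\in\{0,1\}^V$, let $X=\operatorname{diag}(x)$ and let $D_\sigma(x)$ be the unique solution of

$$D_\sigma=b_\sigma+CXD_\sigma. \tag{1}$$

Node $i$ is *set* if $x_i=1$.

**Lemma 1.** *From a switching system one can compute in polynomial time a reward-interval model with states $V\cup\{o\}$ and the following properties. Identify $x$ with the policy that uses $x_i$ in state $i$ and action $1$ in $o$.*

1. *The switch in $o$ has negative gradient components. The switch in $i$ has the components $(1-2x_i)D_{\sigma,i}(x)/8$.*
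2. *If every reward bound is changed by at most $\eta<1/16$, statement 1 still holds, with the same $C$ and with offsets changed by at most $18\eta$.*

Both objectives share the matrix $C$. We shall nevertheless make them perform different computations, by letting half of the nodes be nearly invisible in each objective.

### 3.1 The Model of Nested Handshakes

The input is an integer $d\ge1$, a word $z\in\{0,1\}^\ell$, and a map $\Phi:\{0,1\}^\ell\to\{0,1\}^\ell$ in which each output is the AND or OR of two inputs. Thus $\Phi_i(y)=1$ if and only if $y_{\alpha(i)}+y_{\beta(i)}>\tau_i$, where $\tau_i\in\{\frac12,\frac32\}$. We allow $\alpha(i)=\beta(i)$. Let $M=42+8\ell$.

Every node $i$ has a *side* ($\downarrow$ or $\uparrow$), a *rank*, a *drive* $f_i$, a *guard* $g_i$, and a *signal* $s_i=x_if_i$. The drive is an affine function of the signals on the same side whose rank is one less. The guard is an affine function of the signals on the other side. So $x$ determines all these numbers, by induction on the rank.

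A node may flip when its drive and its guard both point to its other value. More precisely, node $i$ is

- *enabled* if $(1-2x_i)f_i\ge\frac14$ and $(1-2x_i)g_i\ge\frac12$;
- *blocked* if $(1-2x_i)f_i\le-\frac14$ or $(1-2x_i)g_i\le-\frac12$.

**Levels.** Level $k\in\{0,\dots,d\}$ has ten nodes $(k,1),\dots,(k,10)$ of rank $d+1-k$. Node $(k,j)$ lies on side $\downarrow$ if $j$ is odd and on side $\uparrow$ if $j$ is even. Each level receives two *requests*. These are $q^\downarrow_d=q^\uparrow_d=1$ and, for $k\ge1$,

$$q^\downarrow_{k-1}=s_{k,1}-s_{k,3}+s_{k,5}-s_{k,7},\qquad q^\uparrow_{k-1}=s_{k,2}-s_{k,4}+s_{k,6}-s_{k,8}.$$

With the conventions $s_{k,0}=q^\uparrow_k$ and $s_{k,11}=0$, a node $(k,j)$ on side $\sigma$ has

$$f_{k,j}=\tfrac14(5q^\sigma_k-1),\qquad g_{k,j}=\tfrac12+M(s_{k,j-1}-s_{k,j+1}-1)+t_{k,j}.$$

The *tests* $t_{k,j}$ are listed below. Here $\Sigma^\sigma_k$ is the sum of the signals of level $k$ on side $\sigma$, and $\Sigma_Y,\Sigma_Z$ are the sums of the signals of the two registers defined next.

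| $j$ | $t_{k,j}$ for $k\ge1$ | $t_{0,j}$ |
|---|---|---|
| 1, 6, 10 | $0$ | $0$ |
| 2 | $0$ | $\Sigma_Y$ |
| 3 | $s_{k-1,10}-1$ | $0$ |
| 4 | $4\Sigma^\downarrow_{k-1}$ | $\Sigma_Y-\ell$ |
| 5 | $4\Sigma^\uparrow_{k-1}$ | $\Sigma_Z$ |
| 7 | $s_{k-1,10}-1$ | $\Sigma_Z-\ell$ |
| 8 | $4\Sigma^\downarrow_{k-1}$ | $0$ |
| 9 | $4\Sigma^\uparrow_{k-1}$ | $0$ |

**Registers.** For $1\le i\le\ell$ and $c\in\{0,1\}$ there are nodes $Y_{i,c}$ on side $\downarrow$ and $Z_{i,c}$ on side $\uparrow$. They have rank $d+2$, and

$$\begin{aligned}
f(Y_{i,c})&=1-2(s_{0,1}-s_{0,3}),\\
g(Y_{i,c})&=M(s_{0,2}-s_{0,4}-1)+(2c-1)\big(s(Z_{\alpha(i),1})+s(Z_{\beta(i),1})-\tau_i\big),\\
f(Z_{i,c})&=1-2(s_{0,4}-s_{0,6}),\\
g(Z_{i,c})&=M(s_{0,5}-s_{0,7}-1)+(2c-1)\big(s(Y_{\alpha(i),1})+s(Y_{\beta(i),1})-\tau_i\big).
\end{aligned}$$

The *code* of a word $y$ is the set of indices $(i,y_i)$. A register *holds* $y$ if exactly the nodes of this code are set.

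**End nodes.** Two nodes $e_\downarrow,e_\uparrow$ of rank $0$ lie on the indicated sides. Both have drive $1$, and

$$g(e_\downarrow)=2s_{d,10}+s(Z_{1,1})-\tfrac52,\qquad g(e_\uparrow)=-1.$$

Intuitively, a level sets its ten nodes in order. While doing so, it twice runs the level below and waits until that level has been cleared. Each run of level $0$ performs the assignments $Y:=\Phi(Z)$ and $Z:=\Phi(Y)$.

In the initial configuration $x^0$, register $Z$ holds $z$ and no other node is set. A *play* starts in $x^0$ and repeatedly flips a nonempty set of enabled nodes. It stops at the latest when $(d,10)$ is set.

**Lemma 2.** *In every configuration of a play, both end nodes are unset, all signals have absolute value at most $3/2$, and every node is enabled or blocked. Every maximal play is finite, has at least $10\cdot2^d$ steps, and ends in the same configuration $x^\dagger$. In $x^\dagger$ all nodes other than $e_\downarrow$ are blocked, and $e_\downarrow$ is enabled if and only if the first bit of $\Phi^{2^{d+1}}(z)$ is $1$.*

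### 3.2 From Handshakes to Policies

Write $f_i=f_{i0}+\sum_jf_{ij}s_j$ and $g_i=g_{i0}+\sum_jg_{ij}s_j$. In each of these forms, the absolute values of the coefficients, including the constant, sum to at most $B=6M$. Put

$$\theta=\frac{\gamma}{1000B^2},\qquad \lambda_i=\theta^{\operatorname{rank}(i)},\qquad \mu=\theta^{d+3},\qquad\kappa=\frac\gamma{64},$$

and define

$$C^0_{ij}=\begin{cases}\theta f_{ij}&i,j\text{ on the same side},\\ \mu g_{ij}/\lambda_j&\text{otherwise},\end{cases}\qquad b_{\sigma,i}=\begin{cases}\lambda_if_{i0}&i\text{ on side }\sigma,\\ \mu g_{i0}&\text{otherwise}.\end{cases}$$

The matrix $C$ is obtained from $C^0$ by adding $\kappa$ to every entry of the columns $e_\downarrow$ and $e_\uparrow$. With these choices, objective $\sigma$ computes the drives of side $\sigma$ and, on the much smaller scale $\mu$, the guards of the other side.

**Lemma 3.** *These data form a switching system with $\|C\|\le\gamma/16$.*

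1. *In a configuration of a play, the switch at an enabled node has only positive gradient components, and the switch at a blocked node has a negative one. This remains true if the offsets are changed by at most $\mu/8$.*
2. *With the unchanged offsets, $D_{\sigma,e_\sigma}(x)>0$ for every $x$. If $e_\sigma$ is set, all entries of $D_\sigma(x)$ are positive.*

This leads to our main result.

**Theorem 4.** *Fix any rational $\gamma\in(0,1)$.*

1. *For every $d\ge1$ there is a reward-interval model with $n=10d+17$ states, with Pareto frontier $\{\pi^*\}$, and with a policy $\pi^0$ such that every maximal improvement path from $\pi^0$ ends in $\pi^*$ and has at least $2^{n/10}$ steps.*
2. *Given a reward-interval model and policies $\pi^0,\pi^*$, it is PSPACE-complete to decide whether an improvement path leads from $\pi^0$ to $\pi^*$. Hardness holds even if the frontier is $\{\pi^*\}$ and all maximal improvement paths from $\pi^0$ end in the same policy.*

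In particular, for every switching rule it is PSPACE-hard to decide whether the loop ends on the frontier. The source of the uncertainty does not matter.

**Corollary 5.** *With two additional states, the lower bounds of Theorem 4 hold for SBMDPs with exact rewards and arbitrarily narrow transition intervals.*

The heuristic of [19, Algorithm 2] chooses its own initial policies. It begins with the optimal policies $\pi_\downarrow,\bar\pi,\pi_\uparrow$ of the three cases. For each gradient component, it applies the switch of these policies with the largest positive value and then iterates *popt*. This choice does not avoid the lower bound.

**Corollary 6.** *There are reward-interval models with $n$ states on which the first pass of this heuristic applies popt $2^{\Omega(n)}$ times.*

The theorem also has a geometric form.

**Corollary 7.** *For $n=10d+17$ there are a polytope combinatorially equivalent to the $n$-cube, a vertex $u$, and two linear functions with the same unique maximizer $u^*$, with the following properties. Some edge path from $u$ to $u^*$ strictly increases both functions. Every edge path from $u$ to $u^*$ on which neither function decreases has at least $2^{n/10}$ edges. For each function alone, $n$ edges suffice.*

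## 4 Evaluation under Perturbed Rewards

The instances above use exponentially small gradients. This is necessary, since by (F) a path has at most $3n/((1-\gamma)\varepsilon)$ steps that involve a gradient component of at least $\varepsilon$. We therefore ask how much of the lower bound survives noise in the rewards.

**Theorem 8.**

1. *Consider an SBMDP with $m\ge2$ actions and fixed transition bounds. Let the lower reward bounds be independent random variables in $[0,1]$ with densities at most $\phi$. The other parameters may depend on them. Then the expected length of the longest improvement path is*
$$O\!\left(\frac{\phi\,n^2m}{1-\gamma}\;4^{\sqrt{n\log_2m}}\right).$$
2. *Fix $\gamma$ and let $\eta=\gamma/5000$. There is $c>0$ such that, for every large $n$, some reward-interval model with $n$ states has the following property. After any change of the reward bounds by at most $\eta$ each, there is a policy from which every maximal improvement path has at least $2^{c\sqrt n}$ steps.*

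Independent uniform noise on $[-\eta,\eta]$ has constant density. For two actions and fixed $\gamma$, the smoothed number of steps from the worst initial policy is therefore $2^{\Theta(\sqrt n)}$, whichever rule is used.

The initial policy in statement 2 depends on the noise. The proof uses a feature that requires two objectives. A state whose gradient components have opposite signs is never switched, so the initial policy can use such states to cancel the noise elsewhere.

## 5 Conclusions

Requiring every switch to respect two objectives removes both the short improving paths and the strongly polynomial bounds of discounted policy iteration. This happens even when the objectives have a common optimum. Noise in the rewards reduces the exponent from order $n$ to order $\sqrt n$, and no further.

Our bounds concern steps that are certified by the gradient. They do not cover jumps to arbitrary dominating policies. We do not know the complexity of finding, by any method, a policy that is at least as good as a given one and has no improving switch. Deterministic transitions, partial switches between randomized policies, and noise in the transition probabilities also remain open.

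## Appendix A: Proofs of the Results

### Proof of Lemma 1

Let $|C|$ be the matrix of absolute values of the entries of $C$, and put

$$G^0=\sum_{t\ge1}|C|^t=(I-|C|)^{-1}-I,\qquad G^1=G^0+C(I-G^0).$$

Then $G^0\ge0$ and $\|G^0\|\le\gamma/7$. Since $G^0=|C|+|C|G^0$, we have

$$G^1=(|C|+C)+(|C|-C)G^0 .$$

Hence $G^1\ge0$ and $\|G^1\|\le2\|C\|\le\gamma/4$.

Action $a$ moves from $i$ to $j\in V$ with probability $G^a_{ij}/\gamma$, and to the absorbing state $o$ with the remaining probability. Let $\rho_\downarrow=1/4$ and $\rho_\uparrow=3/4$. In state $i$, the reward bound $\sigma$ is $\rho_\sigma$ for action $0$ and $\rho_\sigma+b_{\sigma,i}/8$ for action $1$. In state $o$, it is $\rho_\sigma-1/8$ for action $0$ and $\rho_\sigma$ for action $1$. After any change by less than $1/16$, these are still intervals in $[0,1]$, and action $0$ is still strictly worse in $o$.

Fix $\sigma$ and $x$. Let $r^0,r^1\in\mathbb R^V$ be the possibly perturbed rewards, and let $r_o$ be the reward of action $1$ in $o$. Write $u_i=v_i-v_o$. As $(1-\gamma)v_o=r_o$, the vector of $Q$-values of action $a$ satisfies

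$$Q^a-v_o\mathbf 1=r^a-r_o\mathbf 1+G^au .$$

Let $\Delta=Q^1-Q^0$. On $V$ we have $v=Q^0+X\Delta$, so $(I-G^0)u=r^0-r_o\mathbf 1+X\Delta$. Therefore

$$\Delta=r^1-r^0+C(I-G^0)u=\big[r^1-r^0+C(r^0-r_o\mathbf 1)\big]+CX\Delta .$$

Thus $8\Delta$ solves (1), with eight times the bracket as its offset. Without perturbation this offset is $b_\sigma$. A perturbation changes it by at most $8(2\eta+2\eta/8)=18\eta$. The gradient component of the switch in $i$ is $(1-2x_i)\Delta_i$. ∎

### Proof of Lemma 2

**The invariant.** We use the following modes of a level $k$.

| Mode | Requests | Nodes |
|---|---|---|
| stage $j$, $0\le j\le10$ | $q_k^\downarrow=q_k^\uparrow=1$ | exactly $1,\dots,j$ are set |
| clearing $\downarrow$ | $q_k^\downarrow=0,\ q_k^\uparrow=1$ | all even nodes are set |
| clearing $\uparrow$ | $q_k^\downarrow=q_k^\uparrow=0$ | no odd node is set |
| idle | $q_k^\uparrow\le\frac12$ | no node is set |

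Call a configuration *regular* if both end nodes are unset and the following two conditions hold.

(R1) Level $d$ is in a stage. For $k\ge1$, level $k-1$ is

- in a stage if level $k$ is in stage 2 or 6;
- clearing $\downarrow$ if level $k$ is in stage 3 or 7;
- clearing $\uparrow$ if level $k$ is in stage 4 or 8;
- idle in all other cases.

(R2) Unless level $0$ is in stage 4, 5 or 6, register $Z$ holds a word $y$. Moreover, $Y$ is empty in stage 2, and its set nodes belong to the code of $\Phi(y)$ in stage 3. In stages 4, 5 and 6, register $Y$ holds a word $y'$. Moreover, $Z$ is empty in stage 5, and its set nodes belong to the code of $\Phi(y')$ in stage 6.

The conditions on the requests in (R1) hold automatically. In a stage all drives are $1$, so the pair of requests sent downwards is $(1,0)$ in stages 1 and 5, $(1,1)$ in stages 2 and 6, $(0,1)$ in stages 3 and 7, and $(0,0)$ in the other stages. A level that is idle or clearing $\downarrow$ sends $q^\uparrow=0$. A level that is clearing $\uparrow$ has signals in $\{0,-\frac14\}$ and sends $q^\uparrow\le\frac12$.

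The configuration $x^0$ is regular. From now on, fix a regular configuration.

**Signal bounds.** The signals of the levels lie in $\{0,1,-\frac14\}$. The drive of $Y$ is $-1$ when level $0$ is in stage 1 or 2, and the drive of $Z$ is $-1$ in stages 4 and 5. In the other stages, and when level $0$ is idle, these drives are $1$. While level $0$ is clearing, they lie in $[\frac12,\frac32]$. Hence all signals have absolute value at most $\frac32$, and $|t_{k,j}|\le\max(20,4\ell)$.

Each guard of a level or register node contains a term $M(w-1)$, where $w$ is a difference of two signals (or of a request and a signal). Call $w$ the *window* of the node. The choice of $M$ gives

$$w\le\tfrac12\quad\Longrightarrow\quad g\le-\tfrac12. \tag{2}$$

**Nodes of the levels.**

- *Idle.* All windows are at most $\frac12$ and no node is set, so all nodes are blocked.
- *Clearing $\downarrow$.* The even nodes are set and have drive $1$, so they are blocked. The odd nodes have drive $-\frac14$ and window $0$. They are enabled if set and blocked otherwise.
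- *Clearing $\uparrow$.* All drives are $-\frac14$, so unset nodes are blocked. The even nodes have window $0$ and are enabled if set.
- *Stage $j$.* Nodes $1,\dots,j$ are blocked by their drive. Nodes beyond $j+1$ have window $0$ and are blocked. If $j<10$, node $j+1$ has drive $1$ and guard $\frac12+t_{k,j+1}$.

**Nodes of the registers.** The window of $Y$ is $1$ in stages 2 and 3 of level $0$, and at most $\frac14$ otherwise.

- In stage 1 the drive is $-1$ and (2) applies. The set nodes of $Y$ are enabled and the others are blocked.
- In stage 2 the register is empty and has drive $-1$, so all its nodes are blocked.
- In stage 3 both registers have drive $1$, and $Z$ holds $y$. The guard of $Y_{i,c}$ is at least $\frac12$ if $c=\Phi_i(y)$ and at most $-\frac12$ otherwise. The missing nodes of the code of $\Phi(y)$ are enabled and all others are blocked.
- In all other cases, set nodes are blocked by their drive and unset nodes by (2).

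The same holds for $Z$, with stages 4, 5, 6 in place of 1, 2, 3.

**The tests.** Let level $k$ be in stage $j<10$. If $k\ge1$ and $j\in\{2,6\}$, then $t_{k,j+1}$ is $0$ when level $k-1$ is in stage 10, and $-1$ otherwise. In all other cases, the table of tests shows that $-t_{k,j+1}$ is the number of enabled nodes of level $k-1$ (for $k\ge1$) or of the registers (for $k=0$). So node $(k,j+1)$ is enabled if its test is $0$ and blocked otherwise.

**The end nodes.** Node $e_\uparrow$ is blocked. If $(d,10)$ is unset, then $g(e_\downarrow)\le-1$. If it is set, then all lower levels are idle and $Z$ holds a word $y$ with drive $1$, so $g(e_\downarrow)=y_1-\frac12$.

We have now shown that every node is enabled or blocked.

**Steps preserve regularity.** Suppose $(d,10)$ is unset. Let $k$ be the lowest level that is in a stage, say stage $j$. All higher levels are in stage 2 or 6. There are three cases.

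1. *$j=10$.* Then $k<d$, and the only enabled node is the next node of level $k+1$. Setting it puts level $k$ into the mode clearing $\downarrow$. The lower levels stay idle.
2. *$j<10$ and $t_{k,j+1}<0$.* The enabled nodes are exactly those counted by the test. Flipping any nonempty subset of them continues the clearing of level $k-1$, or the erasing or loading of a register. It preserves all modes and (R2), and it increases the test.
3. *$j<10$ and $t_{k,j+1}=0$.* The only enabled node is $(k,j+1)$. For $k\ge1$, setting it changes the mode of level $k-1$ as follows. For $j=1,5$ it passes from idle to stage 0. For $j=3,7$ it has no set odd node and passes to clearing $\uparrow$. For $j=4,8$ it has no set node and becomes idle. For $j=0,9$ it stays idle. The values $j=2,6$ are excluded by the choice of $k$. For $k=0$, the vanishing test gives (R2) for stage $j+1$.

In each case some node is enabled, and every possible step leads to a regular configuration.

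**Counting.** A *run* of a level is its passage from stage 0 to stage 10. By the three cases, a run of level $k\ge1$ contains exactly two runs of level $k-1$ and finitely many other steps. A run of level $0$ is finite and has at least ten steps, since its nodes are set one at a time. It replaces the word $y$ in $Z$ by $\Phi^2(y)$ and leaves $\Phi(y)$ in $Y$. The registers change at no other time.

A maximal play is one run of level $d$, so it contains exactly $2^d$ runs of level $0$. At its end, all nodes of level $d$ are set and the other levels are empty. Register $Y$ holds $\Phi^{2^{d+1}-1}(z)$ and register $Z$ holds $\Phi^{2^{d+1}}(z)$. This determines $x^\dagger$, and the status of its nodes was found above. ∎

### Proof of Lemma 3

Since $\mu/\lambda_j\le\theta$, the columns of either side contribute at most $\theta B$ to each absolute row sum of $C^0$. Put $\zeta=2\theta B\le\gamma/500$. Then $\|C^0\|\le\zeta$ and $\|C\|\le\zeta+2\kappa\le\gamma/16$. We have $b_{\sigma,e_\sigma}=1$, and all other entries of $b_\sigma$ have absolute value at most $\zeta$.

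*Statement 1.* Fix $\sigma$. The end nodes are unset, so $CX=C^0X$. Define $\hat D_i=\lambda_if_i$ for $i$ on side $\sigma$, and $\hat D_i=\mu g_i$ otherwise. For $j$ on side $\sigma$ we have $x_j\hat D_j=\lambda_js_j$. Also, $\theta\lambda_j=\lambda_i$ whenever $f_{ij}\ne0$. For every $i$, on either side, this gives

$$b_{\sigma,i}+\sum_{j\text{ on side }\sigma}C^0_{ij}x_j\hat D_j=\hat D_i .$$

By Lemma 2, $|g_j|\le2B$ for all $j$. The remaining columns therefore contribute at most $\theta B\cdot2B\mu\le\mu/500$. Allowing for the change of the offsets, $\hat D$ satisfies (1) up to an error of $\mu/8+\mu/500$. Since $\|(I-CX)^{-1}\|\le16/15$, we obtain

$$\|D_\sigma-\hat D\|<\mu/4 .$$

As $\lambda_i/4\ge\mu/2$, each inequality in the definitions of enabled and blocked nodes concerns an entry of $\hat D$ of absolute value at least $\mu/2$. The corresponding entry of $D_\sigma$ has the same sign. One objective thus follows the drive of a node and the other follows its guard, and Lemma 1 gives the claim.

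*Statement 2.* For every $x$ we have $\|D_\sigma\|\le16/15$ and $\|D_\sigma-b_\sigma\|\le1/15$. Thus $D_{\sigma,e_\sigma}\ge14/15$. If $e_\sigma$ is set, then

$$x_{e_\downarrow}D_{\sigma,e_\downarrow}+x_{e_\uparrow}D_{\sigma,e_\uparrow}\ge\tfrac{14}{15}-\tfrac1{15}-\zeta\ge\tfrac45 .$$

By (1), every entry of $D_\sigma$ is then at least $\frac45\kappa-3\zeta\ge\gamma/80-3\gamma/500>0$. ∎

### Proof of Theorem 4

Apply Lemma 1 to the system of Section 3.2. Let $\pi^0=x^0$, and let $\pi^*$ use action $1$ everywhere. By Lemma 3(2), all switches of $\pi^*$ have negative gradients in all components. By (F), the frontier is $\{\pi^*\}$.

By Lemmas 2 and 3(1), every maximal improvement path from $\pi^0$ begins with a maximal play. It therefore reaches $x^\dagger$ after at least $10\cdot2^d$ steps. If the first bit of $\Phi^{2^{d+1}}(z)$ is $0$, the path ends in $x^\dagger\neq\pi^*$.

If this bit is $1$, the next step sets $e_\downarrow$. From then on $D_\downarrow>0$, so no node is ever unset again. As long as $e_\uparrow$ is unset, its switch is improving by Lemma 3(2). Once it is set, the switch at every unset node is improving. The path therefore ends in $\pi^*$.

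*Statement 1.* Take $\ell=1$, $z=1$ and $\Phi$ the identity. There are $10(d+1)+4+2+1=10d+17$ states, and $10\cdot2^d\ge2^{n/10}$.

*Statement 2.* Gradients are computable in polynomial time, so a path can be guessed step by step in polynomial space. Savitch's theorem gives membership in PSPACE.

The model is computable in time polynomial in $d$ and $\ell$. It remains to recall why the first bit of $\Phi^{2^{d+1}}(z)$ is PSPACE-hard to compute when $d$ is given in unary.

Take a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations by $w$ bits, storing each bit along with its complement. Let the first bit indicate acceptance, and let halting configurations be their own successors. By De Morgan's laws, the successor function has a polynomial-size circuit of binary AND and OR gates. Insert identity gates so that the circuit has $H$ layers of gates, each reading only the preceding layer.

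Identify the last layer with the input layer, and let $\Phi$ update all layers simultaneously. Let $z$ consist of the initial configuration in the input layer and the corresponding gate values in the other layers. After $t$ applications of $\Phi$, the input layer contains configuration number $\lceil t/H\rceil$. The machine halts within $2^w$ steps, so $d=w+\lceil\log_2H\rceil$ completes the reduction. ∎

### Proof of Corollary 5

Take a model of Theorem 4 for the discount factor $\gamma/2$, and a rational $\omega\in(0,\frac12]$. Halve all transition probabilities and set all rewards to $0$. Add absorbing states $\top$ and $\bot$. In these states, action $1$ earns $1$ and $\frac12$ respectively, and action $0$ earns $0$.

A pair whose reward interval was $[r_\downarrow,r_\uparrow]$ now moves to $\top$ with a probability $p$ that is uniform on $[\omega r_\downarrow,\omega r_\uparrow]$. It moves to $\bot$ with probability $\frac12-p$. All intervals have width at most $\omega$.

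Use the discount factor $\gamma$, and consider policies that choose action $1$ in $\top$ and $\bot$. For $p=\omega r$, the new transitions contribute

$$\frac{\gamma}{4(1-\gamma)}+\frac{\gamma\omega}{2(1-\gamma)}\,r$$

to the $Q$-value. This is the same increasing affine function of $r$ for all pairs. So all gradients in the old states are multiplied by one positive constant. The switches in $\top$ and $\bot$ have negative gradients. The improvement paths are therefore unchanged, and by (F) the frontier is still the policy that uses action $1$ everywhere. ∎

### Proof of Corollary 6

Extend the system of Theorem 4(1) by a node $\nu$ with a zero row and offsets $(b_{\downarrow,\nu},b_{\uparrow,\nu})=(1,-\frac12)$. For each old node $i$, put $C_{i\nu}=\kappa(2x^0_i-1)$ and replace its offsets by

$$b'_{\sigma,i}=\tfrac\kappa8\,b_{\sigma,i}-C_{i\nu}b_{\sigma,\nu}.$$

This is again a switching system. The switch at $\nu$ is never improving, because its gradient components have opposite signs.

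If $\nu$ is set, the old nodes obey the old system scaled by $\kappa/8$. At the policy that uses action $1$ everywhere, all worst case and average case gradients are negative. So this policy is the unique choice for both $\pi_\downarrow$ and $\bar\pi$.

If $\nu$ is unset, then $\|D_\sigma-b'_\sigma\|\le\|b'_\sigma\|/15$ on the old nodes. The entry $b'_{\uparrow,i}$ has the sign of $2x_i^0-1$ and absolute value between $3\kappa/8$ and $5\kappa/8$. Hence $D_{\uparrow,i}$ has this sign too, and the unique choice for $\pi_\uparrow$ is $x^0$ with $\nu$ unset.

At $\pi_\uparrow$, every old node has $|D_{\downarrow,i}|\le\frac{16}{15}\cdot\frac98\kappa<1=D_{\downarrow,\nu}$. The largest worst case gradient among the three initial policies thus belongs to the switch of $\pi_\uparrow$ at $\nu$. The heuristic applies it and starts the loop in $x^0$ with $\nu$ set. By Theorem 4(1), the loop takes $2^{\Omega(n)}$ steps. ∎

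### Proof of Corollary 7

For the model of Theorem 4(1), consider the polytope of vectors $h\ge0$ with

$$\sum_ah(s,a)-\gamma\sum_{s',a}p^a_{s',s}\,h(s',a)=1\quad\text{for all }s .$$

Its feasible bases are exactly the pure policies, and all are nondegenerate [16, Section 6.9; 21]. It is therefore a combinatorial $n$-cube whose edges are the single switches.

At the vertex of $\pi$, the linear function $\sum_{s,a}r^a_{\sigma s}h(s,a)$ equals $\sum_sv^\pi_{\sigma s}$. By (F), its change along an edge has the sign of $\nabla_\sigma$. Let $u$ and $u^*$ be the vertices of $\pi^0$ and $\pi^*$.

By Lemma 3(1), a path from $u$ to $u^*$ on which neither function decreases begins with a maximal play. This gives the lower bound. A maximal play with single flips, followed by setting $e_\downarrow$, then $e_\uparrow$, then the remaining nodes, strictly increases both functions.

Finally, fix $\sigma$ and let $\pi\ne\pi^*$. Some switch towards $\pi^*$ has $\nabla_\sigma>0$, since otherwise (F) would give $v_\sigma^{\pi^*}\le v^\pi_\sigma$. Repeating such switches reaches $\pi^*$ within $n$ edges. ∎

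### Proof of Theorem 8

*Statement 1.* Let $q=\lceil\sqrt{n\log_2m}\,\rceil+1$ and $\varepsilon=2^{-q}/(2\phi nm)$. Let $K(\pi)$ be the number of pairs $(s,a)$ with $a\ne\pi(s)$ and $|\nabla_\downarrow(\pi,s,a)|\le\varepsilon$. Put $K=\max_\pi K(\pi)$.

Fix $\pi$ and condition on the lower rewards of the actions it uses. This fixes $v_\downarrow^\pi$. The numbers $\nabla_\downarrow(\pi,s,a)$ with $a\neq\pi(s)$ are then independent and have densities at most $\phi$. Hence

$$\Pr[K(\pi)\ge k]\le(nm)^k(2\phi\varepsilon)^k=2^{-qk}.$$

There are $m^n\le2^{q^2}$ policies, so $\Pr[K\ge q+t]\le2^{-qt}$. As $q\ge2$,

$$\mathbb E\,2^K\le2^q\Big(1+\sum_{t\ge1}2^{t-qt}\Big)\le2^{q+1}.$$

Group the policies of an improvement path by the value of $\lfloor\sum_sv^\pi_{\downarrow s}/\varepsilon\rfloor$. There are at most $n/((1-\gamma)\varepsilon)+1$ groups. Let $\pi$ be the first policy of a group and $\pi'$ any policy of the same group. By (F), $0\le v^{\pi'}_\downarrow-v^\pi_\downarrow\le\varepsilon\mathbf 1$. For $a=\pi'(s)$ we have

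$$\nabla_\downarrow(\pi,s,a)=\big(v^{\pi'}_{\downarrow s}-v^\pi_{\downarrow s}\big)-\big(Q_\downarrow(s,a,v^{\pi'}_\downarrow)-Q_\downarrow(s,a,v^\pi_\downarrow)\big).$$

Both brackets lie in $[0,\varepsilon]$. So $\pi'$ arises from $\pi$ by a subset of the $K(\pi)$ counted switches. Policies do not repeat, hence each group has at most $2^K$ members. The expected length of the longest path is at most

$$\Big(\frac{2\phi n^2m\,2^q}{1-\gamma}+1\Big)2^{q+1},$$

which is the stated bound.

*Statement 2.* Start with the system of Theorem 4(1). Here $\ell=1$, so $\theta$ depends only on $\gamma$. Put $\kappa_t=\frac{\gamma}{256}(\frac34)^t$, and let $T$ be the least integer with $3\kappa_T\le\mu/8$. Then $T=O(d)$.

Let $w_1=(1,-\frac12)$ and $w_2=(-\frac12,1)$. For each old node $i$ and each $t\in\{0,\dots,T-1\}$, add four *tuning nodes* whose offset pairs $(b_\downarrow,b_\uparrow)$ are $\pm w_1$ and $\pm w_2$. Their rows are zero. The only nonzero entry in the column of such a node is $\kappa_t$, in row $i$. Row sums grow by at most $4\sum_t\kappa_t\le\gamma/16$, so Lemma 1 applies. The resulting model has $O(d^2)$ states.

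Now perturb the reward bounds. By Lemma 1(2), each offset changes by at most $18\eta<\frac12$. At a tuning node, $D_\downarrow$ and $D_\uparrow$ equal the perturbed offsets, which still have opposite signs. Tuning nodes are therefore never switched.

The old nodes consequently obey (1) with the old matrix. The offset pair of node $i$ has an error consisting of its own perturbation $\xi_0$, plus $\kappa_t$ times the perturbed offset pair of each of its set tuning nodes. We choose the tuning nodes so that this error is small.

Define the norm $|\alpha w_1+\beta w_2|_*=\max(|\alpha|,|\beta|)$. It satisfies $|\xi|_*\le2\|\xi\|$ and $\|\xi\|\le\frac32|\xi|_*$. Initially $|\xi_0|_*\le36\eta\le2\kappa_0$.

Suppose the error $\xi_t$ before round $t$ satisfies $|\xi_t|_*\le2\kappa_t$. For $j=1,2$, set the tuning node of round $t$ with nominal offset $-w_j$ if the $w_j$-coordinate of $\xi_t$ is nonnegative, and the one with nominal offset $w_j$ otherwise. Leave the other two unset. Without noise, both coordinates would now lie in $[-\kappa_t,\kappa_t]$. The noise of the two set nodes adds at most $72\eta\kappa_t$, so

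$$|\xi_{t+1}|_*\le(1+72\eta)\kappa_t\le\tfrac32\kappa_t=2\kappa_{t+1}.$$

After $T$ rounds, $\|\xi_T\|\le3\kappa_T\le\mu/8$.

Make these choices for every old node, and combine them with $x^0$ to obtain the initial policy. By Lemmas 2 and 3(1), every maximal improvement path from it has at least $10\cdot2^d$ steps. For a given large $n$, choose $d=\Theta(\sqrt n)$ so that the model has at most $n$ states, and fill up with nodes that have offset pair $w_1$ and zero rows and columns. ∎
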